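# How Many Launch Dates Does a New Internet Architecture Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye, Xie, Lui and Calvert showed that when ISPs decide once and share revenue by the Shapley value, an architecture that needs $k$ ISPs on every route must earn $k$ times its cost to be deployed. We ask what happens when deployment is observable and spread over $T$ launch dates. ISPs are risk-neutral, do not discount, have known costs, and can only be paid nonnegative shares of the revenue. Nobody can be bound to deploy. We show that the required benefit-cost ratio falls from $k$ to order

$$k^{1/(2^T-1)}.$$

For any supermodular revenue function, an explicit contract reaches this order with $2T$ dates, or with $T$ dates if all ISPs are small. Here $k$ is the average number of critical ISPs per flow. Full deployment is selected by potential maximization at every date. Conversely, on networks with uniformly mixed traffic, no $T$-date mechanism does better by more than a constant factor if it must tolerate a small amount of fresh private information at each date. On large networks of this kind, the threshold is $(1+o(1))k^{1/(2^T-1)}$ for fixed $T$ as $k\to\infty$. For any fixed ratio above 1, $\log_2\log_2k+O(1)$ dates are necessary and sufficient on them.

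## I. Introduction

An architecture such as IPv6 or DiffServ earns little until every ISP on a route supports it. Ye et al. [1] turned this observation into a theory of deployability. In their game, the equilibrium that survives small uncertainty maximizes a potential function. Full deployment then requires a benefit-cost ratio of at least the *degree of coordination* $\gamma$, which equals $k$ when every route has $k$ critical ISPs.

Their remedy is a coordinator who collects binding commitments. They note that such authority is hard to obtain. Even their economical version of the mechanism directs between 1,350 and 1,970 of the 2,774 ISPs in their IPv4 dataset.

A standards body does have two weaker tools. It can announce launch dates, and it can specify how the new revenue is divided. This leads to two questions:

- *Can launch dates and revenue shares replace the coordinator?*
- *How much is each additional date worth?*

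A rough calculation suggests the answer. Let the total cost be 1 and the total revenue be $\rho$. In a symmetric coordination game, potential maximization treats all levels of participation as equally likely. Revenue collapses once a share of about $1/k$ of the ISPs holds back. So with one date the chance of success is about $1/k$, and we need $\rho\approx k$.

Now suppose that a share $y$ has yet to deploy, and that later dates can rescue any group of latecomers of share up to $y'$. The chance of success becomes $y'/y$. If all the revenue is pledged to the remaining ISPs, their return on success is $\rho/y$. They therefore deploy when $y'\ge y^2/\rho$. Starting from $y=1$, we reach $\rho^{-(2^T-1)}$ in $T$ steps, and this has to be about $1/k$.

The calculation has two gaps. Later groups are promised higher returns, so every ISP would like to be late. It also says nothing about mechanisms that use messages or treat ISPs unequally. Our contributions close both gaps.

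- We show that dates alone are not enough. With uniformly mixed traffic, Shapley sharing and a fixed ratio between 1 and $k$, potential maximization needs a number of dates linear in the number of ISPs (Sec. III).
- We design a *milestone contract* that achieves the doubly exponential improvement for every supermodular revenue function. It deploys any such architecture with ratio $1+\varepsilon$ in $O(\log\log k+\log(1/\varepsilon))$ dates, whatever the size of the network (Sec. IV).
- We prove a matching lower bound for uniformly mixed traffic. It covers all mechanisms with public messages and nonnegative, self-financed payments (Sec. V).

Section II gives the model, Section VI discusses related works, and Section VII concludes. All proofs are in the Appendix.

## II. System Model

### A. Revenue and Cost

Let $N$ be a set of $n$ ISPs. ISP $i$ has a known launching cost $c_i>0$. For any vector $x$, write $x(S)=\sum_{i\in S}x_i$.

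If the set $S$ deploys, the architecture earns $v(S)\ge0$. We assume that $v(\emptyset)=0$ and, as in [1], that $v$ is supermodular. An ISP that stays out loses none of its old revenue, as in the case study and experiments of [1]. Put

$$V=v(N)>0,\qquad \rho=\frac V{c(N)},\qquad \Delta_i=V-v(N\setminus\{i\}),\qquad k=\frac{\Delta(N)}V .$$

We call $\rho$ the *benefit-cost ratio*. If each flow earns its revenue exactly when all its critical ISPs deploy, then $k$ is the revenue-weighted average number of critical ISPs per flow. In general, supermodularity gives

$$v(N\setminus Y)\ge V-\Delta(Y),\tag{1}$$

and taking $Y=N$ shows that $k\ge1$.

For integers $n\ge k$, the *uniformly mixed network* $\mathcal K_{n,k}$ has equal costs and one flow of equal value through every set of $k$ ISPs. Thus

$$v(S)=V\binom{|S|}k\Big/\binom nk .$$

The case $n=k$ is a single route.

### B. Mechanisms with Launch Dates

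**Definition 1 (Mechanism).** A mechanism has finitely many dates. After each history it gives every ISP a finite set of actions, which always includes *pass*. Some of the other actions may involve deploying, which an ISP can do once and cannot undo. Actions are chosen simultaneously and then made public. At the end, if $S$ has deployed, the mechanism makes payments

$$\pi_i\ge0,\qquad \pi(N)\le v(S),$$

which may depend on the whole history.

An ISP's utility is its payment, minus $c_i$ if it deployed. ISPs are risk-neutral and do not discount. Unspent revenue is returned to customers.

Actions may carry arbitrary messages, such as pledges or reports. However, an ISP can always pass and can never be fined. The definition thus excludes the binding quotes of [1], as well as outside subsidies.

## III. Analyzing ISPs' Decisions over Several Dates

### A. Which Equilibrium Is Played?

We prove possibility under a demanding criterion and impossibility under a permissive one. The demanding criterion applies the rule of [1] by backward induction.

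A *plan* assigns an action profile to every history. Given a plan, the *stage game* at a history is the game in which ISPs choose their current actions and follow the plan afterwards. A *potential* of a game is a function that changes under each unilateral deviation by exactly the deviator's change in utility [2].

**Definition 2 (Selection).** A mechanism *selects full deployment* if there is a plan that leads to full deployment and has the following property. At every history, the stage game has a potential, and the plan prescribes its unique maximizer.

The permissive criterion asks only that some good equilibrium survive slight uncertainty. An *$\varepsilon$-perturbation* is a common prior over private signals, one per ISP, taken from countable sets. Certain signals make an ISP *unable* to deploy on the current date. The probability that any ISP is unable is at most $\varepsilon$.

Signals are drawn afresh at each date, from a prior that may depend on the public history. A strategy maps the public history and the current signal to a mixed action. A strategy profile is an *$\eta$-equilibrium* if, at every history and signal, no ISP gains more than $\eta$ in expectation by changing its current action.

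**Definition 3 (Robust deployment).** A mechanism *deploys robustly* if for every $\eta>0$ there is $\varepsilon>0$ such that, under any $\varepsilon$-perturbations, some $\eta$-equilibrium gives full deployment with probability at least $1-\eta$.

This adapts the robustness of Kajii and Morris [3], with approximate equilibria as in [5] and fresh perturbations as in [6].

**Lemma 1.** *A mechanism that selects full deployment deploys robustly.*

### B. Dates Alone Are Not Enough

**Proposition 1.** *Consider $\mathcal K_{n,k}$ with $1<\rho<k$. Let ISPs deploy on any of $T$ dates and divide the final revenue by the Shapley value. Resolve each stage game by potential maximization, breaking ties toward more deployers. Then nobody deploys unless*

$$T\ge1+n\Big(\frac1\rho-\frac1k\Big).$$

When shares ignore the date of deployment, an ISP gains from moving early only if it is pivotal. Each date then lowers the potential barrier by at most one ISP's share of the revenue.

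## IV. Mechanism Design with Launch Dates

### A. The Guarantee

**Theorem 1.** *Let $v$ be supermodular and $T\ge1$. Suppose that either*

*(a) the costs $c_i$ are proportional to $\Delta_i$, and $\rho>(2k+1)^{1/(2^T-1)}$; or*

*(b) the costs are arbitrary, and $\rho>(7\cdot2^Tk)^{1/(2^T-1)}$.*

*Then a mechanism with $2T$ dates selects full deployment. Moreover, there is $\kappa_0=\kappa_0(\rho,k,T)>0$ such that $T$ dates suffice if $c_i/c(N)\le\kappa_0$ and $\Delta_i/\Delta(N)\le\kappa_0$ for all $i$.*

Condition (a) covers full-path architectures whose costs and revenues are proportional to traffic. Both thresholds tend to 1 as $T$ grows. Solving (b) for $T$ at $\rho=1+\varepsilon$ gives the number of dates stated in Section I.

**Case: the IPv4 network of [1].** That experiment has traffic-proportional costs, and its break-even price gives $k=4.78$. Full deployment under Shapley sharing needs a ratio of at least $21.88/4.78\approx4.58$. Theorem 1(a) gives the following guarantees, with no binding commitments.

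| Number of dates | 4 | 6 | 8 |
|---|---|---|---|
| Sufficient ratio | 2.20 | 1.41 | 1.18 |

### B. The Milestone Contract

Give each ISP a *stake* $m_i\ge c_i$, and choose the unit of money so that $m(N)=1$. In case (a) the stakes are just the costs. Let $f:[0,\infty)\to[0,1]$ be continuous and nonincreasing, with

$$v(N\setminus Y)\ge V f(m(Y))\qquad\text{for all }Y\subseteq N.\tag{2}$$

We measure a group of latecomers by its stake, ignoring its largest member:

$$\mu(Y)=m(Y)-\max_{i\in Y}m_i,\qquad\mu(\emptyset)=0.$$

**• Parameters.** The contract has $T$ phases and $D$ dates, and comes in two versions.

- In the *long version*, each phase consists of an open date and a grace date. We set $D=2T$ and $\kappa=0$.
- In the *short version*, there are only open dates. We set $D=T$ and take $\kappa\ge\max_im_i$.

Fix $U\in(1,V)$ and $\ell>0$, and define $\delta$ by $1+D\delta=V/U$. Put $b_1=1$ and

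$$\ell_t=\frac{b_t^2}U,\qquad b_{t+1}=\ell_t+\kappa,\qquad g_t(u)=\frac U{b_t}\qquad(t<T),$$

$$\ell_T=\ell,\qquad g_T(u)=\frac{Uf(u+\kappa)}{b_T}.$$

These formulas define $g_t$ on $[0,\ell_t]$. For $u>\ell_t$, set $g_t(u)=1$.

**• Milestones.** Let $R_t$ be the set of ISPs that have not deployed before phase $t$. On the open date, each of them may deploy. Let $Y_t\subseteq R_t$ be those who pass. If $\mu(Y_t)>\ell_t$, the contract is *void*: no later date is open and nobody is paid.

In the long version, if $Y_t\neq\emptyset$, the grace date is reserved for the member of $Y_t$ with the largest stake, with ties broken by index. If that ISP passes again, the contract is void. Closing a date needs no authority, since it is enough to pay nothing for deploying on it.

The *prompt plan* tells every ISP to deploy whenever a date is open to it.

**• Payments.** The *base payment* for deploying on date $d$ is

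$$e_i(d)=\big(1+(D+1-d)\delta\big)c_i .$$

Fix a phase $t$ and the set $R_t$. For $i\in Y\subseteq R_t$, define $W_i(Y)$ by supposing that $Y_t=Y$ and that the prompt plan is followed afterwards. If $i$ then deploys on date $d'$, put $W_i(Y)=e_i(d')-c_i$. If it never deploys, put $W_i(Y)=0$. Let

$$H(Y)=\min\Big\{c(R_t),\ c(Y)+\int_0^{\mu(Y)}(g_t(u)-1)\,du\Big\},$$

$$p_i^t(Y)=(1+\delta)\big[H(Y\cup\{i\})-H(Y)\big]+W_i(Y\cup\{i\})\qquad(i\in R_t\setminus Y).\tag{3}$$

If the contract is never void, it is settled as follows.

1. If everybody deploys on date 1, ISP $i$ receives $e_i(1)$ plus an equal share of the remaining revenue.
2. Otherwise, let $\tau$ be the last phase with $Y_\tau\ne\emptyset$. An ISP that deployed on the open date of phase $\tau$ receives $p_i^\tau(Y_\tau)$. One that deployed on a later date $d$ receives $e_i(d)$. All others receive nothing.

This settlement closes the first gap noted in Section I. A latecomer earns a large premium only if some other latecomer is late again, and the plan never prescribes that. The premium therefore protects each group against hesitation without rewarding delay.

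**Lemma 2.** *Suppose that (2) holds, that $V>1$, and that for some $\ell>0$,*

$$f(\ell)>V^{-2^{T-1}},\qquad\int_0^\ell f(u)\,du>V^{-(2^T-1)}.\tag{4}$$

*Then, for $U$ close enough to $V$, the long version is a mechanism and selects full deployment. The same holds for the short version when all stakes are at most some $\kappa_0>0$ that depends only on $f$, $V$ and $T$.*

## V. Limits of Deployability

The milestone contract is a very special mechanism. The next theorem shows that richer ones cannot improve its rate.

**Theorem 2.** *For every $\lambda>1$ there is a constant $\rho_0$ with the following property. Suppose that $n\ge k$ and*

$$\lambda\max\{\rho,\rho_0\}\le k^{1/(2^T-1)}.$$

*Then no $T$-date mechanism deploys robustly on $\mathcal K_{n,k}$.*

*More strongly, there is $\eta>0$ such that for every $\varepsilon>0$, a single $\varepsilon$-perturbation, repeated at each date, defeats all $T$-date mechanisms. In every $\eta$-equilibrium of every such mechanism, the expected revenue is at most $c(N)/k^2$.*

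To state the resulting trade-off, let $\rho_T(k)$ be the infimum of the ratios at which, for all sufficiently large $n$, some $T$-date mechanism deploys robustly on $\mathcal K_{n,k}$.

**Theorem 3.** *On uniformly mixed networks:*

*(i) There is an absolute constant $C$ such that, for all $k$ and $T$,*

$$C^{-1}k^{1/(2^T-1)}\le\rho_T(k)\le(2k+1)^{1/(2^T-1)}.$$

*(ii) For fixed $T$, $\rho_T(k)=(1+o(1))\,k^{1/(2^T-1)}$ as $k\to\infty$.*

*(iii) For fixed $\rho>1$, the least number of dates that permits robust deployment for all sufficiently large $n$ is $\log_2\log_2k+O(1)$ as $k\to\infty$.*

*All three statements also hold with selection (Definition 2) in place of robust deployment.*

For one, two, three and four dates, the thresholds are asymptotically $k$, $k^{1/3}$, $k^{1/7}$ and $k^{1/15}$. The degree of coordination of [1] is the first term of this sequence.

## VI. Related Works

The model and the one-date threshold come from Ye et al. [1]. Other studies of protocol adoption ask which ISPs to seed when the rest respond myopically [7], [8]. Our ISPs look ahead, and none is seeded.

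Observable sequential moves are known to help coordination under complete information. This goes back to Farrell and Saloner [9] and to Gale [10], whose delays can grow with the number of players. The closest study of a limited number of periods is Pan's [11]. It characterizes the least favorable monotone equilibrium for given payoffs. Lim [12] studies how the timing of compensation affects strategic delay. We instead optimize the payments and require robustness to private information.

Among dynamic global games, Mathevet and Steiner [13] prove invariance results in the spirit of Proposition 1. Basak and Zhou [14] reduce coordination risk by staggering decisions and disclosing public tests.

Rewards and guarantees for pioneers are also an old idea. Dybvig and Spatt [15] use government insurance. Winter [16] and Halac, Lipnowski and Rappoport [17] use bonuses paid by a principal. Cason, Tabarrok and Zubrickas [18] pay early contributors a bonus when a campaign fails. Our contract has no outside funds and pays nothing after a missed milestone.

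Three of our techniques have clear precedents.

- Lemma 1 applies Ui's argument [4] date by date.
- The lower bound uses memoryless signals and downward imitation, which are central to the work of Brooks and Du [19], [20]. We combine them with an unknown common scale, which gives a form of global game [21].
- A square-root recursion like ours appears in batched bandits [22].

We know of no earlier tight trade-off between dates and revenue for robust coordination.

## VII. Conclusion

In the model studied here, the coordination barrier of [1] depends heavily on there being a single decision date. When shares can depend on the deployment history, each additional phase takes roughly the square root of the required ratio. On uniformly mixed networks this rate is optimal.

The results have limits. The contract needs known costs, and it leaves revenue unspent off the equilibrium path. Its stage games have potentials but need not be supermodular, so we do not claim uniqueness by iterated dominance. Both robustness results concern short-lived private information and strategies that ignore past private signals. The lower bound is informative for large $k$, and other topologies may be easier. We also leave open how many of the grace dates are really needed when some ISPs are large.

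## Appendix

### A. ISPs' Decisions

**Proof of Lemma 1.** At each history, take the stage game defined by the selected plan, and add that history's perturbation. Choose signal-contingent strategies that maximize the expected potential. A maximizer exists, because the strategies form a countable product of simplices and the objective is continuous. It is an exact Bayesian equilibrium of this perturbed stage game.

One feasible choice is for able ISPs to follow the plan and unable ISPs to pass. Its expected potential is within $O(\varepsilon)$ of the largest value of the potential. That value is attained only at the plan's profile. Hence the maximizer plays this profile with probability $1-O(\varepsilon)$.

Use these strategies at every history. There are finitely many histories and payoffs are bounded, so all continuation payoffs differ from those of the plan by $O(\varepsilon)$. The constants depend only on the game. We obtain an $O(\varepsilon)$-equilibrium with full deployment with probability $1-O(\varepsilon)$. ∎

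**Proof of Proposition 1.** Scale the costs to 1. If $j$ ISPs finally deploy, each has utility

$$u(j)=\rho\binom{j-1}{k-1}\Big/\binom{n-1}{k-1}-1 .$$

The function $\Phi(j)=\sum_{i=1}^ju(i)$ is convex, with $\Phi(0)=0$ and $\Phi(n)=n(\rho/k-1)$.

We show by induction that with $t$ dates left there is a cutoff $j_t$. If at least $j_t$ ISPs have deployed, everybody eventually does. Otherwise nobody else does.

For $t=1$, convexity gives this with $j_1=\min\{j:\Phi(j)\le\Phi(n)\}$. It also shows that $\Phi$ strictly decreases up to $j_1$.

Now let $t+1$ dates remain and let $j$ ISPs have deployed. If $j\ge j_t$, every action profile leads to full deployment. Suppose that $j<j_t$. An ISP that raises the total to $j'$ gains $u(j')$ if $j'<j_t$, gains $u(n)=\rho-1$ if $j'=j_t$, and gains nothing if $j'>j_t$.

So the stage potential is $\Phi(j')$ below $j_t$, and $\Phi(j_t-1)+\rho-1$ from $j_t$ on. The cutoff is reached exactly when $\Phi(j)\le\Phi(j_t-1)+\rho-1$, and otherwise nobody moves. This defines $j_{t+1}\le j_t$. Since $u\ge-1$, we have $\Phi(j_{t+1})\le\Phi(j_t)+\rho$.

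Hence $j_T=0$ requires $0\le n(\rho/k-1)+(T-1)\rho$. ∎

### B. The Milestone Contract

**Proof of Lemma 2.**

*Step 1: parameters.* At $U=V$ and $\kappa=0$, the recursion gives $b_t=V^{1-2^{t-1}}$. Then $V>1$ and (4) give

$$b_t<U\ \ (t\le T),\qquad Uf(\ell+\kappa)>b_T,\qquad U\int_0^\ell f(u+\kappa)\,du>b_T^2 .$$

By continuity, these inequalities persist for all $U<V$ close to $V$ and all $\kappa$ in some interval $[0,\kappa_0]$. The short version uses $\kappa=\kappa_0$. Consequently each $g_t$ is nonincreasing and at least 1, and

$$\int_0^{\ell_t}g_t(u)\,du\ge b_t.\tag{5}$$

If the contract survives phase $t$, the ISPs still remaining have stake at most $\mu(Y_t)+\kappa$. In particular, $m(R_t)\le b_t$ whenever the contract is in force.

*Step 2: properties of $H$.* Fix a phase $t$ in which the contract is in force. For $i\notin Y$ we have $0\le\mu(Y\cup\{i\})-\mu(Y)\le m_i$. Therefore

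$$0\le H(Y\cup\{i\})-H(Y)\le c_i+\big(g_t(\mu(Y))-1\big)m_i\le g_t(\mu(Y))\,m_i.\tag{6}$$

Also $H(Y)\ge c(Y)$, $H(\emptyset)=0$ and $H(\{i\})=c_i$.

If $\mu(Y)>\ell_t$, then (5) gives

$$\int_0^{\mu(Y)}(g_t-1)\ \ge\ b_t-\ell_t\ \ge\ m(R_t)-m(Y)\ \ge\ c(R_t)-c(Y).$$

So $H(Y)=c(R_t)$ for every $Y$ that voids the contract.

*Step 3: the budget.* Payments (3) are nonnegative by (6). If everybody deploys on date 1, the base payments total at most $1+D\delta<V$.

Otherwise every paid ISP lies in $R_\tau$. Since $W_i\le(D-1)\delta m_i$, inequality (6) shows that ISP $i$ receives at most $(1+D\delta)g_\tau(\mu(Y_\tau))m_i$. Base payments obey the same bound. The total is therefore at most

$$\frac VU\,g_\tau(\mu(Y_\tau))\,b_\tau .$$

If $\tau<T$, this equals $V$, and everybody has deployed. If $\tau=T$, it equals $Vf(\mu(Y_T)+\kappa)$, which is at most the revenue by (2) and Step 1. So the contract is a mechanism.

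*Step 4: the stage games.* Follow the prompt plan. On a grace date $d$ only one ISP moves. It gets $e_i(d)-c_i>0$ by deploying and 0 by passing. After the contract is void, no ISP has a choice.

Consider the open date $d$ of phase $t$, and let $Y$ be the set that passes. An ISP $i\in Y$ has utility $W_i(Y)$. We claim that an ISP $i\in R_t\setminus Y$ has utility $p_i^t(Y)-c_i$, apart from the equal share on date 1. There are three cases.

- If $Y\ne\emptyset$ and $\mu(Y)\le\ell_t$, then $\tau=t$, and the claim is the settlement rule.
- If $\mu(Y)>\ell_t$, then $Y\cup\{i\}$ also voids the contract. By Step 2, formula (3) equals 0, which is the actual payment.
- If $Y=\emptyset$, note that $\mu(\{i\})=0$. A lone latecomer thus deploys on date $d+1$ if $d<D$, and never if $d=D$. In both cases $W_i(\{i\})=(D-d)\delta c_i$. Hence $p_i^t(\emptyset)=e_i(d)$, which is the actual payment.

By (3), the gain from deploying rather than passing is $\Psi(Y)-\Psi(Y\cup\{i\})$, where

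$$\Psi(Y)=c(Y)-(1+\delta)H(Y).$$

So $\Psi$ is a potential. We have $\Psi(\emptyset)=0$, and $\Psi(Y)\le-\delta c(Y)<0$ for $Y\ne\emptyset$.

On date 1, the equal share adds the same nonnegative amount to every utility at $Y=\emptyset$. Adding that amount to $\Psi(\emptyset)$ again gives a potential. Prompt deployment is therefore the unique maximizer at every history. ∎

**Proof of Theorem 1.** We first check (4) for $f(u)=\max\{0,1-k'u\}$ with $k'>0$, assuming

$$V^{2^T-1}>2k'+1.\tag{7}$$

Then $V>1$. Put $q=V^{-2^T}$, and let $\ell$ increase to $(1-\sqrt q)/k'$. The first condition in (4) holds throughout, and the integral tends to $(1-q)/(2k')$. This limit exceeds $Vq$ exactly when $V^{2^T}>2k'V+1$, which follows from (7).

In case (a), take $m=c$, so that $V=\rho$. By (1), condition (2) holds with $k'=k$. The hypothesis is (7).

In case (b), let $\omega=1/(2^T-1)$ and

$$m_i=c_i+\omega\,c(N)\,\Delta_i/\Delta(N).$$

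After scaling to $m(N)=1$, we have $V=\rho/(1+\omega)$. By (1), condition (2) holds with $k'=k(1+\omega)/\omega=2^Tk$. Since $(1+\omega)^{1/\omega}<e$ and $2^Tk\ge2$,

$$V^{2^T-1}>7\cdot2^Tk/e>2k'+1 .$$

In both cases, each stake is a convex combination of $c_i/c(N)$ and $\Delta_i/\Delta(N)$. Lemma 2 now gives both conclusions. ∎

### C. Limits of Deployability

**The perturbation.** Fix $\nu\in(0,\frac12]$, an integer $z_0\ge1$, and $\theta_0>0$. Draw a hidden variable $\theta$ with density proportional to $\theta^{-\nu-1}$ on $[\theta_0,\infty)$. Given $\theta$, the signals $z_i\in\{0,1,\dots\}$ are independent, with

$$\Pr[z_i\ge j\mid\theta]=e^{-\theta j}.$$

ISP $i$ is unable when $z_i<z_0$. As $\theta_0\to0$, $\theta$ tends to 0 in probability. So this is an $\varepsilon$-perturbation for all small $\theta_0$.

The next lemma adds up the ISPs' incentive constraints into one constraint on their total utility. How that total is divided plays no role.

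**Lemma 3.** *Given $n$, $\nu$ and $B,\beta>0$, there is $\eta'>0$, independent of $\theta_0$ and $z_0$, with the following property. Consider any finite one-date game with utilities in $[-B,B]$ in which passing always gives at least $-\eta'$. Take any $\eta'$-equilibrium under the perturbation, and let $G(\theta)$ be the expected total utility given $\theta$. Then for every integer $s\ge1$,*

$$\int_{\theta_0}^\infty(1-e^{-s\theta})\,G(\theta)\,\theta^{-\nu-1}d\theta\ \ge\ -\beta s^\nu.\tag{8}$$

*Proof.* Let $G_i(\theta)$ be the expected utility of ISP $i$ given $\theta$. In the *full shift*, $i$ passes if $z_i<s$, and otherwise acts as if its signal were $z_i-s$. This is feasible, because an unable signal only imitates an unable signal.

Given $\theta$ and $z_i\ge s$, the variable $z_i-s$ has the original law of $z_i$ and is independent of the other signals. So, given $\theta$, the full shift yields at least

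$$e^{-s\theta}G_i(\theta)-\eta'(1-e^{-s\theta}).$$

Fix an integer $L\ge1$. The *truncated shift* agrees with the full shift when $z_i<(L+1)s$, and with the equilibrium strategy otherwise. Given $\theta$, the event $z_i\ge(L+1)s$ has probability at most $e^{-Ls\theta}$. On that event, the conditional laws of $z_i$ and $z_i-s$ have total variation distance $1-e^{-s\theta}\le s\theta$. The two shifts therefore differ in expected utility by at most $2Bs\theta e^{-Ls\theta}$.

Ex ante, the truncated shift gains at most $\eta'\Pr[z_i<(L+1)s]$. Combining these facts gives

$$\int_{\theta_0}^\infty(1-e^{-s\theta})G_i(\theta)\theta^{-\nu-1}d\theta\ge-\int_0^\infty\Big[2\eta'\big(1-e^{-(L+1)s\theta}\big)+2Bs\theta e^{-Ls\theta}\Big]\theta^{-\nu-1}d\theta .$$

For $a>0$ we have

$$\int_0^\infty(1-e^{-a\theta})\theta^{-\nu-1}d\theta=a^\nu\,\Gamma(1-\nu)/\nu .\tag{9}$$

So the right side of the previous inequality equals

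$$-2s^\nu\,\Gamma(1-\nu)\big[\eta'(L+1)^\nu/\nu+BL^{\nu-1}\big].$$

Sum over $i$, choose $L$ large, and then choose $\eta'$ small. ∎

Equilibrium strategies need not be monotone in the signal. The following Neyman–Pearson comparison lets us bound them by a threshold rule.

**Lemma 4.** *Let $\sigma$ map signals to $[0,1]$, and put $x(\theta)=\mathbb E[\sigma(z_i)\mid\theta]$. Suppose that $x(\theta^*)=e^{-w\theta^*}$ for some $w>0$. Then $x(\theta)\le e^{-w\theta}$ for $\theta\le\theta^*$, and $x(\theta)\ge e^{-w\theta}$ for $\theta\ge\theta^*$.*

*Proof.* The signal is the integer part of an exponential variable of rate $\theta$. Hence

$$\frac{e^{w\theta}}\theta\big(x(\theta)-e^{-w\theta}\big)=\int_0^\infty\big[\sigma(\lfloor\xi\rfloor)-\mathbf 1_{\{\xi\ge w\}}\big]e^{\theta(w-\xi)}\,d\xi .$$

The bracket is nonnegative for $\xi<w$ and nonpositive for $\xi\ge w$. So the integral is nondecreasing in $\theta$, and it vanishes at $\theta^*$. ∎

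**Proof of Theorem 2.**

*Step 1: constants.* Choose $\alpha\in(0,\frac12)$ so small that

$$A:=\frac{(1-\alpha)^{1+3\alpha}}{1+3\alpha}-\frac{e^\alpha(1+\alpha)}{\lambda(1-\alpha)}>0 .$$

We take $\rho_0\ge2/\alpha$ large, depending only on $\lambda$. A mechanism remains feasible when the revenue is scaled up, so we may assume $\rho\ge\rho_0$. The hypothesis then gives $\rho\le k$ and $T\le k$. In particular $k\ge\rho_0$, so $k$ is as large as we need.

Scale to $c(N)=1$, and put

$$\beta=k^{-3},\qquad\nu=\frac\alpha{3\ln k},\qquad z_0=\lceil1/\alpha\rceil .$$

Take $\eta'\le\frac12$ from Lemma 3 with $B=\rho$, and let $\eta=\eta'/T$. Given $\varepsilon$, choose $\theta_0$ small enough to obtain an $\varepsilon$-perturbation.

Fix any $T$-date mechanism and any $\eta$-equilibrium. Ignoring sunk costs, continuation utilities lie in $[-1,\rho]$. Since payments are nonnegative and passing is always allowed, induction shows that they are at least $-t\eta$ when $t$ dates remain. So Lemma 3 applies at every history, to the one-date game defined by the equilibrium continuation utilities.

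Define $y_0=1/k$ and $y_t=\sqrt{\lambda\rho\,y_{t-1}}$, so that $y_t=\lambda\rho\,(\lambda\rho k)^{-2^{-t}}$. This sequence increases, and the hypothesis says that $y_T\le1$. For $1\le t\le T$ we have $y_t\ge k^{-1/2}$ and $y_{t-1}\le y_t/\rho$.

We prove the following by induction on $t$.

> **Claim.** If $t\ge1$ dates remain and the undeployed ISPs have total cost $y\ge y_t$, then the expected final revenue is at most $t\beta$.

*Step 2: a bound on revenue.* Fix such a history. Let $x(\theta)$ be the expected fraction of the undeployed ISPs that deploy on the current date, given $\theta$. We show that the expected final revenue, given $\theta$, is at most

$$t\beta+\rho\,r\big(y(1-x(\theta))\big),\tag{10}$$

where $r:[0,\infty)\to[0,1]$ is nonincreasing, vanishes on $[\alpha y_t,\infty)$, and satisfies $\int_0^\infty r\le(1+\alpha)y_{t-1}$.

Given $\theta$, the ISPs act independently. The fraction of all ISPs left undeployed after this date has mean $a=y(1-x(\theta))$.

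For $t=1$, Maclaurin's inequality bounds the expected revenue by $\rho(1-a)^k\le\rho e^{-ka}$. Take $r(a)=e^{-ka}\mathbf 1_{\{a<\alpha y_1\}}$. The omitted part is at most $ke^{-\alpha\sqrt k}\le\beta$.

For $t\ge2$, take $r(a)=\mathbf 1_{\{a<(1+\alpha)y_{t-1}\}}$. It vanishes where required because $\rho\ge2/\alpha$. Bound (10) is trivial if $r(a)=1$. Otherwise, by the Chernoff bound, the remaining fraction falls below $y_{t-1}$ with probability at most

$$e^{-\alpha^2ny_{t-1}/4}\le e^{-\alpha^2\sqrt k/4}\le\beta/\rho .$$

On the complementary event, the induction hypothesis bounds the expected revenue by $(t-1)\beta$. It applies conditionally on $\theta$, because later play depends only on the public history and fresh signals. This proves (10).

If $x(\theta)<1-\alpha$ for all $\theta\ge\theta_0$, the last term of (10) vanishes and the Claim follows. Suppose that this is not so.

*Step 3: comparison with a threshold rule.* The function $x$ is continuous and satisfies $x(\theta)\le e^{-z_0\theta}$. So there is a largest $\theta^*\ge\theta_0$ with $x(\theta^*)=1-\alpha$, and $x<1-\alpha$ beyond it. Define $w$ by $e^{-w\theta^*}=1-\alpha$. Then $w\ge z_0\ge1/\alpha$.

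The expected cost paid on the current date is $yx(\theta)$, and later costs are nonnegative. Apply Lemma 4 to the average deployment probability of the undeployed ISPs. Together with (10), it gives

$$G(\theta)\le t\beta+\rho\,r\big(y(1-e^{-w\theta})\big)-ye^{-w\theta}\mathbf 1_{\{\theta>\theta^*\}}.\tag{11}$$

Use (8) with $s=\lceil\alpha w\rceil$, so that $\zeta=s/w$ lies in $[\alpha,2\alpha]$. The right side of (11) is nonnegative for $\theta<\theta_0$, so we may extend its integral down to 0.

Substitute $u=w\theta$, write $u^*=-\ln(1-\alpha)$, and divide by $\zeta w^\nu$. Using (9) and $1-e^{-\zeta u}\le\zeta u$, we obtain

$$y\int_{u^*}^\infty\frac{1-e^{-\zeta u}}{\zeta u}\,u^{-\nu}e^{-u}du\ \le\ \rho\int_0^{u^*}r\big(y(1-e^{-u})\big)u^{-\nu}du+\frac\beta\alpha\Big(1+\frac{t\,\Gamma(1-\nu)}\nu\Big).\tag{12}$$

*Step 4: the contradiction.* We have $(1-e^{-\zeta u})/(\zeta u)\ge e^{-2\alpha u}$ and $u^{-\nu}\ge e^{-\alpha u}$. So the left side of (12) is at least

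$$y\,\frac{(1-\alpha)^{1+3\alpha}}{1+3\alpha}.$$

In the integral on the right, the range $u\le k^{-3}$ contributes at most $4k^{-3}$. For larger $u$ we have $u^{-\nu}\le e^\alpha$. On $[0,u^*]$, the derivative of $y(1-e^{-u})$ is at least $y(1-\alpha)$. So the first term on the right of (12) is at most

$$4\rho k^{-3}+\frac{e^\alpha(1+\alpha)}{1-\alpha}\cdot\frac{\rho y_{t-1}}y\ \le\ 4k^{-2}+\frac{e^\alpha(1+\alpha)}{\lambda(1-\alpha)}\,y .$$

Here we used $\rho y_{t-1}=y_t^2/\lambda\le y^2/\lambda$.

Since $t\le k$ and $\Gamma(1-\nu)\le2$, the last term of (12) is $O(\alpha^{-2}k^{-2}\ln k)$. Therefore

$$Ak^{-1/2}\le Ay\le O(\alpha^{-2}k^{-2}\ln k),$$

with an absolute implied constant. This is false once $\rho_0$ is large enough, which proves the Claim.

At the start, $y=1\ge y_T$. So the expected revenue is at most $T\beta\le k^{-2}$. Full deployment earns $\rho\ge1$, so it has probability at most $k^{-2}<1-\eta$. ∎

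**Proof of Theorem 3.** The upper bounds below give selection, and the lower bounds exclude robust deployment. By Lemma 1, both kinds of bound hold for both notions.

(i) The upper bound is Theorem 1(a) with $n\ge1/\kappa_0$. Robust deployment requires $\rho\ge1$, because the expected total utility in an $\eta$-equilibrium is at least $-nT\eta$. Now take $\rho_0\geq1$ from Theorem 2 with $\lambda=2$. If $k^{1/(2^T-1)}\ge2\rho_0$, that theorem gives $\rho_T(k)\ge\frac12k^{1/(2^T-1)}$. Otherwise use $\rho_T(k)\ge1$. So $C=2\rho_0$ works.

(ii) The lower bound follows from Theorem 2, since $\lambda>1$ is arbitrary. For the upper bound, fix $\lambda>1$ and let $\rho^{2^T-1}=\lambda k$. Choose $\alpha>0$ with $\lambda(1-\alpha)>1$. Take $n\ge k/\alpha$ and $m_i=c_i=1/n$, so that $V=\rho$.

If a fraction $u\le1-\alpha$ of the ISPs is missing, the revenue is

$$V\prod_{j=0}^{k-1}\Big(1-\frac{nu}{n-j}\Big)\ge V\Big(1-\frac u{1-\alpha}\Big)^k .$$

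So (2) holds with $f(u)=\max\{0,1-u/(1-\alpha)\}^k$. Choose $\ell$ with $f(\ell)=k^{-1/2}$. The first condition in (4) holds because $\rho^{2^T}>k$. For large $k$ the second holds too, since

$$\int_0^\ell f\ \ge\ \frac{(1-\alpha)(1-k^{-1/2})}{k+1}\ >\ \frac1{\lambda k}.$$

The function $f$ does not depend on $n$, so Lemma 2 gives a $T$-date mechanism for all large $n$.

(iii) By Theorem 1(a), $T$ dates suffice when $2^T-1>\ln(2k+1)/\ln\rho$. By Theorem 2 with $\lambda=2$, they do not suffice when $2^T-1\le\ln k/\ln(2\max\{\rho,\rho_0\})$. ∎
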